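# On attraction of Newton iterates to nonreal critical multipliers at stationary points of corank one

Claude

*Autonomous unpublished manuscript*

**Abstract** When Newton's method for the Lagrange system approaches a stationary point with degenerate equality constraints, the dual sequence is usually observed either to converge to a critical multiplier or to have no limit. Existing attraction theorems concern the first scenario. We give a theory of the second, for unit steps and $C^4$ problems whose constraint Jacobian has corank one. Critical multipliers are then the real roots of a polynomial. We prove that a simple nonreal root $\mu$ also attracts, provided it is separated from the other roots in an explicit sense. From a set of starting points of positive measure, the primal sequence converges with root rate exactly $1/2$, while the dual sequence is unbounded and is distributed along the line of multipliers by the Cauchy law with parameter $\mu$. The separation threshold is sharp, and some root meets it whenever all roots are simple and nonreal. Stationary points with nonreal roots are saddles. For minimizers we prove a complementary result, assuming second-order sufficiency, simple roots, and a nonzero semidefinite reduced Hessian of the degenerate constraint: the probability of convergence to a critical multiplier tends to one as the primal starting point approaches the solution, with no localization of the starting multiplier.

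**Keywords** Degenerate constraints · Critical multiplier · Newton method · SQP · Cauchy distribution

**Mathematics Subject Classification** 90C30 · 65K05 · 37N40

## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\ \text{ subject to } F(x)=0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$, $F:\mathbf R^n\to\mathbf R^l$ and $l\le n$. Let $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$. The Newton–Lagrange method, or SQP with exact Hessians and unit steps, passes from $(x,\lambda)$ to the solution $(x^+,\lambda^+)$ of

$$L_{xx}(x,\lambda)(x^+-x)+f'(x)+F'(x)^T\lambda^+=0,\qquad F(x)+F'(x)(x^+-x)=0. \tag{2}$$

A trajectory is *well defined* if this system is nonsingular at every step.

A multiplier at a stationary point $\bar x$ is *critical* if the restriction of the form $L_{xx}$ to $\ker F'(\bar x)$ is singular. Izmailov and Solodov [7] studied what happens when $F'(\bar x)$ is rank deficient. They concluded that slow convergence comes from one of two scenarios: the dual sequence converges to a critical multiplier, or it does not converge. Further evidence is collected in [8, 9].

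The first scenario has since been established locally. Uskov [13] treated quadratic problems with one constraint, and Izmailov and Uskov [10] treated fully quadratic problems. Izmailov, Kurennoy and Solodov [6], building on Griewank [5], obtained starlike domains of convergence under 2-regularity. These results concern starting points near a critical solution, and they give no information when there is none. We know of no theorem describing the second scenario. Nor do we know one, beyond explicitly solvable examples, showing that the first has probability close to one when the starting multiplier is arbitrary. We prove results of both kinds.

**Standing assumptions.** The data are $C^4$ near the stationary point $\bar x=0$, multipliers exist, and $\operatorname{rank}F'(0)=l-1$.

Iteration (2) commutes with invertible linear transformations of the constraints. Adding a linear combination of the constraints to $f$ only shifts the dual iterates. We may therefore assume that

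$$F=(G,g),\qquad \operatorname{rank}G'(0)=l-1,\qquad g'(0)=0,\qquad f'(0)=0,$$

where $g$ is scalar. Write $\lambda=(\kappa,\tau)\in\mathbf R^{l-1}\times\mathbf R$. The multipliers form the line $\kappa=0$. Let $A$ and $B$ be the symmetric operators on $V=\ker F'(0)$ obtained by restricting the forms $f''(0)$ and $g''(0)$, and put

$$H(\tau)=A+\tau B,\qquad p(\tau)=\det H(\tau).$$

The critical multipliers correspond to the real roots of $p$. We regard the other roots as nonreal critical multipliers.

**Definition 1** A root $\mu$ of $p$ with $\operatorname{Im}\mu>0$ is *separated* if it is simple and

$$|\nu-\bar\mu|>2\operatorname{Im}\mu\quad\text{for every root }\nu\ne\mu\text{ with }\operatorname{Im}\nu\ge0. \tag{3}$$

Let $\mu$ be a simple root with $\operatorname{Im}\mu>0$, and let $v$ span the complex null space of $H(\mu)$. Since $p'(\mu)$ is a multiple of $v^TBv$, we can normalize $v$ by $v^TBv=1$. Symmetry of $A$ and $B$ gives $v^TB\bar v=0$. Hence $V=E\oplus W$, where

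$$E=\{\zeta v+\bar\zeta\bar v\mid\zeta\in\mathbf C\},\qquad W=\{x\in V\mid v^TBx=0\}.$$

These subspaces are orthogonal for both $A$ and $B$. Denote by $\mathcal C_\mu$ the Cauchy law on $\mathbf R$ with density $\operatorname{Im}\mu/(\pi|\tau-\mu|^2)$.

**Definition 2** A well-defined trajectory $\{(x^k,\kappa^k,\tau_k)\}$ is *attracted by* $\mu$ if

1. $\|x^k\|^{1/k}\to1/2$ and $\operatorname{dist}(x^k,E)=o(\|x^k\|)$;
2. $\kappa^k\to0$ and $|\tau_k|$ grows at most polynomially;
3. the empirical distribution of $\tau_0,\dots,\tau_k$ converges weakly to $\mathcal C_\mu$.

Along such a trajectory the residual of the Lagrange system tends to zero, so the usual stopping test is eventually met. Yet the dual sequence is unbounded, and every multiplier is one of its accumulation points.

Our main result, Theorem 1, says that every separated root attracts a set of starting points of positive measure.

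*Example 1* Let $n=3$, $l=1$, $f(x)=x_1x_2-\nu x_3^2/2$ and $g(x)=(x_1^2-x_2^2+x_3^2)/2$, with $\nu\in\mathbf R$. Then $p(\tau)=-(\tau^2+1)(\tau-\nu)$, and $\nu$ is a critical multiplier. If $|\nu|>\sqrt3$, the root $i$ is separated, and with positive probability the dual iterates follow the standard Cauchy law. If $|\nu|<\sqrt3$, the root $i$ attracts only a null set (Remark 1).

Several of our tools have classical origins. Inner functions of one variable preserve the family of Cauchy laws [11], a familiar instance being Newton's iteration for $\tau^2+1=0$. We find a two-variable structure of this kind in (2). Contraction on average, transversally to a chaotic invariant manifold, is known to produce basins of positive measure [1]. Our maps are singular and noninvertible, so we prove the statement we need, following Pesin's stable manifold and absolute continuity arguments [2]. The Cauchy–Schwarz estimate in Sect. 4 is the one behind the monotone residuals of Rayleigh quotient iteration [12], whose global dynamics was studied in [3, 4].

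Section 2 solves the quadratic problem in two variables, and Sect. 3 proves the main theorem. Section 4 treats minimizers and gives an example limiting further global statements.

## 2 The quadratic case in two variables

The *model problem* is to minimize $\frac12\langle Ax,x\rangle$ subject to $\frac12\langle Bx,x\rangle=0$, $x\in V$. With $\eta=\tau^+-\tau$, its Newton step is

$$H(\tau)x^+=-\eta Bx,\qquad \langle Bx,x^+\rangle=\tfrac12\langle Bx,x\rangle. \tag{4}$$

**Proposition 1** *Let $\dim V=2$, and let $\mu$ be a simple root of $p$ with $\operatorname{Im}\mu>0$. Then the trajectory of (4) from almost every starting point is attracted by $\mu$.*

The reason is that, in suitable coordinates, the real iteration is the boundary value of a holomorphic self-map of the bidisk. The root $\mu$ corresponds to an interior fixed point, and averages over the real iterates can be read off at that point.

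Write $x=\zeta v+\bar\zeta\bar v$ and $\hat\tau=\tau+2\eta$. Since $H(\tau)v=(\tau-\mu)Bv$, system (4) becomes

$$\zeta^+=-\frac{\eta\zeta}{\tau-\mu},\qquad \zeta^2\frac{\hat\tau-\mu}{\tau-\mu}+\bar\zeta^2\frac{\hat\tau-\bar\mu}{\tau-\bar\mu}=0.$$

The map $c(s)=(s-\mu)/(s-\bar\mu)$ carries $\mathcal C_\mu$ to the uniform law on the unit circle. Put

$$a=c(\tau),\qquad w=-\bar\zeta^2/\zeta^2,\qquad b=aw.$$

We have

$$\langle Bx,H(\tau)^{-1}Bx\rangle=\frac{\zeta^2(1-b)}{\tau-\mu}, \tag{5}$$

so the step is defined exactly when $b\ne1$. In that case $c(\hat\tau)=b$. Since $1/(1-c(s))=(s-\bar\mu)/(\mu-\bar\mu)$ is affine and $\tau^+=(\tau+\hat\tau)/2$, we obtain

$$\frac1{1-a^+}=\frac12\left(\frac1{1-a}+\frac1{1-b}\right),\qquad w^+=a^2w,\qquad \frac{\zeta^+}{\zeta}=\frac{1-w}{2(1-b)}. \tag{6}$$

Thus $(a,w)$ evolves by the map

$$S(a,w)=\big(a\psi(a,w),\,a^2w\big),\qquad \psi(a,w)=\frac{1+w-2aw}{2-a-aw}.$$

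**Lemma 1** *Fix $s\in\mathbf C$ with $|s|\le1$. For almost every $(a_0,w_0)$ on the torus, the iterates of $S$ are defined, and each of the sequences $y_k=a_k$, $y_k=b_k$, $y_k=w_k$ avoids $1$, is equidistributed on the circle, and satisfies*

$$\log|1-sy_k|=O(\log k),\qquad \sum_{k<N}\log|1-sy_k|=o(N). \tag{7}$$

*Proof* Expansion gives

$$|2-a-aw|^2-|1+w-2aw|^2=(1-|a|^2)|1-w|^2+2(1-|w|^2)|1-a|^2.$$

Hence $|\psi|\le1$ in the bidisk, and $|\psi|=1$ on the torus except at $(1,1)$. The latter is the only singular point of $S$ in the closed bidisk. It follows that each $y_k$, as a function of $(a_0,w_0)$, is holomorphic and bounded in the bidisk and vanishes at the origin.

Let $(a_0,w_0)$ be uniformly distributed on the torus. If a bounded holomorphic function extends continuously to almost every point of the torus, its expectation equals its value at the origin. Suppose that the first $k$ steps are defined almost surely. Then $\mathbb E\,y_k^m=0$ for all $m\ge1$, so $y_k$ is uniformly distributed. In particular $y_k\ne1$ almost surely, and the next step is defined. By induction, all the $y_k$ are defined and uniformly distributed.

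In the three cases the quotient $y_{k+1}/y_k$ equals $\psi(a_k,w_k)$, $a_k^2\psi(a_k,w_k)$ and $a_k^2$, respectively. These functions are bounded and holomorphic, with values $1/2$, $0$ and $0$ at the origin. For $k\ge j$ and $m\ge1$ we therefore have

$$|\mathbb E\,y_k^m\bar y_j^m|=|\mathbb E\,(y_k/y_j)^m|\le2^{-(k-j)},\qquad \mathbb E\Big|\sum_{k<N}y_k^m\Big|^2\le3N.$$

The expansion $\log|1-sy|=-\operatorname{Re}\sum_{m\ge1}s^my^m/m$ holds in $L^2$ of the circle. Splitting it at $m=N$ gives

$$\Big\|\sum_{k<N}\log|1-sy_k|\Big\|_{L^2}\le\sqrt{3N}\sum_{m\le N}\frac1m+N\Big(\sum_{m>N}\frac1{m^2}\Big)^{1/2}=O(\sqrt N\log N).$$

By Chebyshev's inequality and the Borel–Cantelli lemma, this sum and each sum $\sum_{k<N}y_k^m$ are almost surely $o(N)$ as $N$ runs through the squares.

The event $|1-sy_k|<k^{-2}$ has probability $O(k^{-2})$, which proves the first relation in (7). That relation lets us pass from squares to all $N$ in the second. The sums of $y_k^m$ have bounded terms, so they too are $o(N)$, and Weyl's criterion gives equidistribution. □

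*Proof (of Proposition 1)* By (6) and (7), $\log|\zeta_N|=-N\log2+o(N)$. Equidistribution of $\{a_k\}$ is the Cauchy law for $\{\tau_k\}$. Finally, $|\tau_k-\bar\mu|=2\operatorname{Im}\mu/|1-a_k|$ grows at most polynomially. □

We shall also need the derivative of $S$. Write $a=e^{i\alpha}$ and $w=e^{i\omega}$. Differentiating (6) shows that the Jacobian in $(\alpha,\omega)$ is

$$\begin{pmatrix}P+Q&Q\\2&1\end{pmatrix},\qquad P=\frac{|1-a^+|^2}{2|1-a|^2},\qquad Q=\frac{|1-a^+|^2}{2|1-b|^2}. \tag{8}$$

By (6) and convexity, $P+Q\ge1$. Since $\big||1-b|^2-|1-a|^2\big|=|1-w||1-w^+|$, the modulus of the determinant is

$$|P-Q|=\frac{|1-a^+|^2\,|1-w|\,|1-w^+|}{2\,|1-a|^2\,|1-b|^2}. \tag{9}$$

Lastly, for real $\tau$ and $\operatorname{Im}\nu\ge0$,

$$\frac{|\tau-\nu|}{|\tau-\mu|}=\frac{|\nu-\bar\mu|}{2\operatorname{Im}\mu}\,\big|1-\overline{c(\nu)}\,a\big|,\qquad |c(\nu)|\le1. \tag{10}$$

In view of (7), this identity explains condition (3).

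## 3 The general case

We return to problem (1) and consider starting points

$$x^0=r\,(e^{i\phi}v+e^{-i\phi}\bar v+Y),\qquad \lambda^0=(\kappa,\tau),\qquad r>0,\quad Y\in W\oplus V^\perp. \tag{11}$$

**Theorem 1** *Under the standing assumptions, let $\mu$ be a separated root of $p$. Let $(\tau,\phi)$ be random, with any fixed probability density on $\mathbf R\times[0,2\pi)$. Then the probability that the trajectory of (2) from (11) is attracted by $\mu$ tends to $1$ as $(Y,\kappa,r)\to0$. In particular, $\mu$ attracts a set of starting points of positive Lebesgue measure.*

The theorem places no restriction on $n$, $l$ or the higher-order terms. The other roots may be multiple, and $B$ may be singular. For $n=2$ and $l=1$, the variables $Y$ and $\kappa$ are absent, so the only requirement is that $x^0$ be small.

Suppose that $p$ is nonconstant with simple roots and that no critical multiplier exists. Then a root with the smallest positive imaginary part satisfies (3). Thus Theorem 1 covers the generic corank-one problem to which the known attraction results do not apply. By Example 1, it also covers an open set of corank-one problems that do have critical multipliers.

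The point $\bar x$ in Theorem 1 is a saddle. Indeed, the directions $x\in E$ with $\zeta^2=\pm i$ satisfy $\langle Bx,x\rangle=0$ and $Bx\ne0$, so they are tangent to feasible curves, and $\langle Ax,x\rangle=\pm2\operatorname{Im}\mu$. Iteration (2) does not distinguish saddles from minimizers, and the random test problems of [7] include stationary points that are not minimizers.

We prepare the proof by rescaling. Put $x=rX$, $x^+=rZ$ and $\kappa^+=rK$. Then (2) becomes the following linear system for $(Z,K,\tau^+)$:

$$\begin{aligned}
L_{xx}(rX,\lambda)(Z-X)+r^{-1}f'(rX)+G'(rX)^TK+\tau^+r^{-1}g'(rX)&=0,\\
r^{-1}G(rX)+G'(rX)(Z-X)&=0,\\
r^{-2}g(rX)+\langle r^{-1}g'(rX),Z-X\rangle&=0.
\end{aligned} \tag{12}$$

By Taylor's formula with integral remainder, its coefficients extend across $r=0$ as $C^2$ functions of $(r,X,\lambda)$, affine in $\lambda$. Two properties follow.

- **(P1)** If $r=0$, then $Z\in V$ and $\kappa^+=0$.
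- **(P2)** If also $\kappa=0$ and $X\in V$, then $(Z,\tau^+)$ is the model step (4) from $(X,\tau)$. The determinants of (12) and (4) differ by a nonzero constant factor.

For (P2), project the first equation onto $V$ and use the invertibility of $G'(0)$ on $V^\perp$.

The difficulty is that the planar dynamics amplifies perturbations and passes arbitrarily close to singular systems. We shall compare a perturbed trajectory with a planar one having a *different* starting point, and show that this correspondence loses little measure.

Let $\mathbf T=(\mathbf R/2\pi\mathbf Z)\times(\mathbf R/8\pi\mathbf Z)$, with coordinates $(\alpha,\omega)$, and let $u=\partial/\partial\omega$. Identify $\mathbf T$ with $\mathbf T\times\{0\}\subset\mathbf T\times\mathbf R^q$. Let $T$ be a $C^2$ map from an open subset of $\mathbf T\times\mathbf R^q$ into $\mathbf T\times\mathbf R^q$. Along an orbit $z_k=T^k(z)$ write

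$$J_k=T'(z_k),\qquad J_{k,j}=J_{k-1}\cdots J_j,\qquad J_{k,0}u=D_ku_k,$$

where $D_k\ge0$ and $\|u_k\|=1$. Let $\Pi_k$ be the orthogonal projector onto $u_k^\perp$.

**Lemma 2** *Let $\varepsilon>0$, $M\ge1$ and $M_k=Me^{\varepsilon k}$. Let $\Gamma\subset\mathbf T$ be a Borel set of points whose orbits satisfy, for all $k\ge j\ge0$:*

*(a) $T$ is defined on the ball of radius $1/M_k$ about $z_k$, and $\|T'\|,\|T''\|\le M_k$ there;*

*(b) $D_{k+1}\ge D_k$;*

*(c) $\|\Pi_kJ_{k,j}\|\le M_ke^{-8\varepsilon(k-j)}$.*

*Then there is $C$ such that, for all small $y\in\mathbf R^q$, the set of $z'\in\mathbf T$ for which some $z\in\Gamma$ satisfies*

$$\operatorname{dist}\big(T^k(z',y),z_k\big)\le C\|y\|e^{-4\varepsilon k}\quad\text{for all }k$$

*has outer measure at least $(1-C\|y\|^{1/2})\operatorname{meas}\Gamma$.*

*Proof* Constants $C$ depend only on $M$ and $\varepsilon$. Differences of nearby points are taken in local lifts. We may assume that $y\neq0$.

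*Step 1: an asymptotic orbit.* Fix $z\in\Gamma$. Consider sequences $\xi=\{\xi_k\}$ with $\|\xi\|_*=\sup_ke^{4\varepsilon k}\|\xi_k\|\le\rho<1/M$. Put

$$R_k=T(z_k+\xi_k)-z_{k+1}-J_k\xi_k,$$

so that $\|R_k\|\le M\rho^2e^{-7\varepsilon k}$. Map $\xi$ to the sequence $\{t_ku_k+\beta_k\}$, where

$$\beta_k=\Pi_kJ_{k,0}y+\sum_{j<k}\Pi_kJ_{k,j+1}R_j,\qquad t_k=-\sum_{j\ge k}\frac{D_k}{D_{j+1}}\langle u_{j+1},J_j\beta_j+R_j\rangle.$$

By (a)–(c),

$$\|\beta_k\|\le C(\|y\|+\rho^2)e^{-6\varepsilon k},\qquad |t_k|\le C(\|y\|+\rho^2)e^{-5\varepsilon k}.$$

The same estimates applied to differences give the Lipschitz constant $C\rho$. For small $y$ there is thus a fixed point with $\|\xi\|_*\le C\|y\|$.

Since $\Pi_{k+1}J_k\Pi_k=\Pi_{k+1}J_k$, the fixed point satisfies $\xi_{k+1}=J_k\xi_k+R_k$. Hence $\{z_k+\xi_k\}$ is the orbit of $(z',y)$, where $z'=z+t_0u$.

*Step 2: distortion.* For a unit vector $e$ put $e_i=J_{i,j}e$. Then

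$$\frac{\langle u_k,e_k\rangle}{D_k}=\frac{\langle u_j,e\rangle}{D_j}+\sum_{i=j}^{k-1}\frac{\langle u_{i+1},J_i\Pi_ie_i\rangle}{D_{i+1}}.$$

Together with (a)–(c), this yields

$$\|J_{k,j}\|\le Ce^{2\varepsilon j}D_k/D_j. \tag{13}$$

Put $\theta=\|y\|^{1/2}$, and let $\hat z$ be either $z$ or $(z',y)$. Suppose that $|s|D_j\le\theta e^{-4\varepsilon j}$ for $j<m$. We claim that $d_k=T^k(\hat z+su)-T^k(\hat z)$ is defined and satisfies

$$\|d_k-sD_ku_k\|\le C\theta|s|D_k,\qquad k\le m. \tag{14}$$

Assume inductively that $\|d_j\|\le2|s|D_j$ for $j<k$. At those times both orbits are within $3\theta e^{-4\varepsilon j}$ of $z_j$, and so

$$\|d_{j+1}-J_jd_j\|\le6M\theta e^{-3\varepsilon j}|s|D_j.$$

Propagating these errors by (13) and summing over $j$ gives (14). For small $\theta$ this implies $\|d_k\|\le2|s|D_k$, which completes the induction.

*Step 3: measure.* Let $z$ and $\tilde z=z+su$ belong to $\Gamma$, with $s\ne0$. Mark the objects constructed for $\tilde z$ by a tilde. Then $\tilde z'=z'+s'u$, where $s'=s+\tilde t_0-t_0$. We show that

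$$|s'|\ge(1-C\theta)|s|. \tag{15}$$

We may assume that $|s'|\le|s|$. Let $m$ be the first index with $|s|D_m>\theta e^{-4\varepsilon m}$, which exists by (b). Apply (14) to $z$ with displacement $s$, and to $(z',y)$ with displacement $s'$.

The two resulting vectors differ by $\tilde\xi_m-\xi_m$. For $m=0$ this is the definition of $s'$. For $m\ge1$ all these vectors have norm $O(\theta)$, so no period of the torus intervenes. Consequently

$$|s-s'|D_m\le C\theta|s|D_m+C\theta^2e^{-4\varepsilon m}\le 2C\theta|s|D_m,$$

which proves (15).

On each circle $\alpha=\text{const}$, the map $z\mapsto z'$ is therefore injective, and its inverse has Lipschitz constant $(1-C\theta)^{-1}$. Fubini's theorem, applied to any Borel set containing the image, finishes the proof. □

*Proof (of Theorem 1)* Use (11) as a system of coordinates, with $c(\tau)=e^{i\alpha}$, $\omega=\pi-4\phi$ and $y=(Y,\kappa,r)$, allowing $r$ to have either sign. Write the solution of (12) as

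$$Z=\zeta^+v+\overline{\zeta^+}\bar v+Z',\qquad Z'\in W\oplus V^\perp.$$

The Newton step is the map $T$ determined by $\tau^+$ and

$$e^{i\phi^+}=\frac{\zeta^+}{|\zeta^+|},\qquad Y^+=\frac{Z'}{|\zeta^+|},\qquad \kappa^+=rK,\qquad r^+=r|\zeta^+|.$$

By (P1) and (P2), the torus $y=0$ is invariant. On it, $T$ is a lift of $S$ and has Jacobian (8).

Call a point of $\mathbf T$ *typical* if the conclusions of Lemma 1 hold for $s=1$ and for every $s=\overline{c(\nu)}$, where $\nu$ is a root with $\operatorname{Im}\nu\ge0$. Almost every point is typical. We verify (a)–(c) along a typical orbit.

*Condition (a).* By (P2) and (5), the determinant of (12) on the torus has modulus

$$\text{const}\cdot|p(\tau)|\,|1-b|/|\tau-\mu|.$$

By (6), (7) and (10), the reciprocal of this number, as well as $|\tau|$ and $1/|\zeta^+|$, is bounded by a power of $k$ at step $k$. Cramer's rule now shows that $T$ is defined on a ball of radius $k^{-O(1)}$ about $z_k$. On this ball the first two derivatives of $T$ and of $\log|\zeta^+|$ are bounded by $k^{O(1)}$. Thus (a) holds for any $\varepsilon>0$ if $M$ is large.

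*Condition (b).* Matrix (8) has nonnegative entries, and its diagonal entries are at least $1$. Hence neither component of $J_{k,0}u$ decreases with $k$.

*Condition (c).* By (P1) and (P2), $J_k$ preserves the tangent plane of $\mathbf T$, the sum of that plane and $W$, and the hyperplane $r=0$. The map $\Pi_{k+1}J_k:u_k^\perp\to u_{k+1}^\perp$ is therefore block triangular. Its diagonal blocks are as follows.

1. In the direction tangent to $\mathbf T$, the block is a scalar of modulus $|P-Q|D_k/D_{k+1}\le|P-Q|$. By (7) and (9), the geometric means of $|P-Q|$ along the orbit tend to $1/2$.

2. On $W$, by (4), the block is $\pm|\tau_k-\mu|H(\tau_k)^{-1}B$. Fix a real $\tau_*$ with $p(\tau_*)\ne0$ and put $C_*=H(\tau_*)^{-1}B|_W$. Then
$$H(\tau)^{-1}B|_W=\big(I+(\tau-\tau_*)C_*\big)^{-1}C_*.$$
So one fixed complex basis makes all these blocks triangular. Each diagonal entry is zero or has modulus $|\tau_k-\mu|/|\tau_k-\nu|$, for a root $\nu\ne\mu$ with $\operatorname{Im}\nu\ge0$. By (3), (7) and (10), the geometric means of this modulus tend to $2\operatorname{Im}\mu/|\nu-\bar\mu|<1$.

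3. On $V^\perp$ and on the $\kappa$-space, the block is zero.

4. In the $r$-direction, the block is $|\zeta^+|$. Its geometric means tend to $1/2$.

Choose $\varepsilon>0$ so that all these limits are at most $e^{-8\varepsilon}$. This choice does not depend on the orbit.

We now have triangular matrices of a fixed size, in uniformly well-conditioned bases, with polynomially bounded entries. An entry of their product from time $j$ to time $k$ is a sum of $k^{O(1)}$ terms. Each term consists of a bounded number of off-diagonal factors and of runs of diagonal factors. A run of length $m$ has modulus at most $e^{-8\varepsilon m+o(k)}$. Hence

$$\|\Pi_kJ_{k,j}\|\le e^{-8\varepsilon(k-j)+o(k)}$$

uniformly in $j\le k$, and (c) holds for large $M$.

Let $\Gamma_M$ be the set of typical points satisfying (a)–(c) with constant $M$. These sets increase to a set of full measure. Apply Lemma 2 to $\Gamma_M$, letting first $y\to0$ and then $M\to\infty$. It follows that, outside a set of $z'$ whose measure tends to zero with $y$, the orbit of $(z',y)$ approaches a typical orbit exponentially fast.

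For $r>0$, such an orbit is a well-defined trajectory of (2). Along it $Y_k\to0$ and $\kappa^k\to0$. Its $\alpha$-coordinate is equidistributed and stays at distance at least $k^{-O(1)}$ from $0$. By the bound on the derivative of $\log|\zeta^+|$, the number $\log(r_{k+1}/r_k)$ differs by $o(1)$ from the value of $\log|\zeta^+|$ on the typical orbit. Thus $r_k^{1/k}\to1/2$, and the trajectory is attracted by $\mu$.

Since the law of $(\tau,\phi)$ is absolutely continuous, the exceptional probability tends to zero. The last assertion follows from Fubini's theorem. □

*Remark 1* The threshold in (3) is sharp. Consider the model problem, with $\mu$ simple, and suppose that a root $\nu$ with $\operatorname{Im}\nu\ge0$ satisfies $|\nu-\bar\mu|<2\operatorname{Im}\mu$. Let $v_\nu\neq0$ be a null vector of $H(\nu)$, and put $\chi=v_\nu^TBx$ and $\zeta=v^TBx$. The functional $\chi$ vanishes on $E$, and it is nonzero because $p\not\equiv0$. By (4),

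$$(\tau-\nu)\chi^+=-\eta\chi,\qquad(\tau-\mu)\zeta^+=-\eta\zeta.$$

A trajectory attracted by $\mu$ has $\zeta_k\ne0$ for all $k$, and $\chi_k/\zeta_k\to0$. But the function $\log(|\tau-\nu|/|\tau-\mu|)$ is upper semicontinuous and bounded above, and by (10) its mean under $\mathcal C_\mu$ is negative. This forces $|\chi_k/\zeta_k|\to\infty$ unless $\chi_0=0$. Hence $\mu$ attracts only a null set.

## 4 The case of a minimizer with a semidefinite degenerate constraint

The second-order sufficient condition at a multiplier $(0,\tau)$ means that $H(\tau)$ is positive definite. It forces all roots of $p$ to be real. If $B$ is also semidefinite, the second scenario becomes negligible.

**Theorem 2** *Under the standing assumptions, suppose that the second-order sufficient condition holds for some multiplier, that $B\ne0$ is semidefinite, and that the roots of $p$ are simple. Then for almost every $(X,\lambda^0)\in\mathbf R^n\times\mathbf R^l$ there is $r_0>0$ with the following property. For $0<r<r_0$, the trajectory of (2) from $(rX,\lambda^0)$ is well defined and converges to $(0,\bar\lambda)$, where $\bar\lambda$ is a critical multiplier, and $\|x^{k+1}\|/\|x^k\|\to1/2$.*

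Consequently, for any density of $(X,\lambda^0)$, the probability of convergence to a critical multiplier tends to one as $r\to0$. This is so even if $\lambda^0$ is drawn from a tiny neighborhood of a multiplier satisfying second-order sufficiency. For the model problem, homogeneity removes the restriction on $r$.

We may assume that $B$ is positive semidefinite. Then $A$ is positive definite on $V_0=\ker B$, so $V$ is the direct sum of $V_0$ and its $A$-orthogonal complement $V_+$. In suitable coordinates on $V_+$ we have $B=I$ and $H(\tau)=h$, where $h=\operatorname{diag}(h_1,\dots,h_d)$ and $h_i=\tau-\mu_i$. Step (4) annihilates the $V_0$-component, and on $V_+\times\mathbf R$ it acts as the map

$$\mathcal N:\quad x^+=-\eta h^{-1}x,\qquad \tau^+=\tau+\eta,\qquad \eta=-\frac{t}{2\langle x,h^{-1}x\rangle},\qquad t=\|x\|^2.$$

Put $\varrho=\|hx\|/\|x\|$.

**Lemma 3** *Almost every orbit of $\mathcal N$ is well defined and satisfies $\liminf\varrho_k=0$.*

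*Proof* We work on the set where all $x_i$, all $h_i$ and $\langle x,h^{-1}x\rangle$ are nonzero.

*Step 1: an expanded measure.* With $\xi=x^+-x$ we have

$$\langle x,x^+\rangle=t/2,\qquad\|\xi\|^2=t^+,\qquad h^+x^+=\eta\xi,\qquad\varrho^+=|\eta|. \tag{16}$$

In particular, a point is determined by its image and the sign of $\eta$. Differentiating the Newton equation gives

$$\begin{pmatrix}h&x\\x^T&0\end{pmatrix}\mathcal N'=-\begin{pmatrix}\eta I&\xi\\\xi^T&0\end{pmatrix},\qquad\text{so}\qquad|\det\mathcal N'|=\frac{2t^+}{t}\prod_i\frac{|x_i^+|}{|x_i|}.$$

This determinant is nonzero, so almost every orbit stays in our set. The Jacobian of $\mathcal N$ relative to the measure $\sigma=\varrho^{-2}\,d\tau\prod_i(dx_i/|x_i|)$ equals $2\gamma$, where

$$\gamma=\|hx\|^2\,\|h^{-1}x\|^2/t^2\ge1.$$

*Step 2: strict expansion.* We claim that there is $\delta>0$ such that $\gamma_0\gamma_1\gamma_2\ge1+\delta$ whenever $\eta_0,\eta_1,\eta_2$ alternate in sign. Suppose instead that $\gamma_0,\gamma_1,\gamma_2\to1$ along a sequence of such orbit segments.

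For $k=1,2$, let $X_k$ be the random variable equal to $(\tau_k-\mu_i)/\eta_{k-1}$ with probability $(x_i^k)^2/t_k$. By (16),

$$\mathbb EX_k^2=1,\qquad\mathbb EX_k^{-2}=\gamma_k,\qquad\mathbb EX_k=1-\frac{t_{k-1}}{2t_k},\qquad\mathbb EX_k^{-1}=-\frac{\eta_{k-1}}{2\eta_k}>0.$$

Hence $\mathbb E(X_k-X_k^{-1})^2\to0$. It follows that $X_k^2\to1$ in probability and $\liminf\mathbb EX_k\ge0$.

Again by (16), $\gamma_0=\mathbb E(1-X_1)^4/\big(\mathbb E(1-X_1)^2\big)^2$. So the variance of $(1-X_1)^2$ tends to zero. Together with $X_1^2\to1$, this gives $X_1-\mathbb EX_1\to0$ in probability, and therefore $\mathbb EX_1\to1$.

Then $\eta_1/\eta_0\to-1/2$ and $t_2/t_1=(\eta_1/\eta_0)^2\gamma_1\to1/4$. This yields $\mathbb EX_2\to-1$, a contradiction.

*Step 3: conclusion.* By Step 1, $\sigma(\mathcal N^{-1}\Omega)\le\sigma(\Omega)$ for every Borel set $\Omega$. The map $\mathcal N^3$ is injective on each of the eight sets defined by the signs of $\eta_0,\eta_1,\eta_2$. Its Jacobian is at least $8$ on all of them, and at least $8(1+\delta)$ on two. Hence, for some $\vartheta<1$,

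$$\sigma(\mathcal N^{-k}\Omega)\le\vartheta^{\lfloor k/3\rfloor}\sigma(\Omega). \tag{17}$$

Fix $\varrho_*>0$, and put $U=1+\max_i\big|\log|x_i|\big|$ and $\Theta=\max_i\big|\log|h_i|\big|$. On the set $\{\varrho\ge\varrho_*\}$ we have $\varrho^{-2}\le C/(1+\tau^2)$. The part of this set where $U\le k^3$ thus has measure $O(k^{3d})$. The part where $\Theta>\sqrt U$ has finite measure, because $\int_{\Theta>s}d\tau/(1+\tau^2)\le Ce^{-s}$.

By (17) and the Borel–Cantelli lemma, almost every orbit that stays in $\{\varrho\ge\varrho_*\}$ eventually satisfies $U_k>k^3$ and $\Theta_k\le\sqrt{U_k}$. On such an orbit $\varrho_*\le|\eta_k|\le e^{\Theta_k}+e^{\Theta_{k+1}}$, so eventually

$$U_{k+1}-U_k\le2\sqrt{U_k}+\sqrt{U_{k+1}}+C.$$

The increments of $\sqrt{U_k}$ are then bounded above, and $U_k=O(k^2)$. This contradicts $U_k>k^3$. Thus $\inf_k\varrho_k=0$ almost everywhere, and the lemma follows because each $\varrho_k$ is positive. □

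*Proof (of Theorem 2)* We first recover the local attraction known from [5, 6] in a suitable form. Let $v$ be the $j$th coordinate vector of $V_+$, and let $W=\{x\in V\mid v^TBx=0\}$. Use the coordinates $x=r(v+Y)$, where $Y\in W\oplus V^\perp$ and $r$ has either sign.

At $(\tau,Y,\kappa,r)=(\mu_j,0,0,0)$, system (12) is nonsingular by (P2), since $v^TBv=1$ and $H(\mu_j)$ is nonsingular on $W$. When $(Y,\kappa,r)=0$, its solution has $Z=v/2$ and $\eta=(\mu_j-\tau)/2$. So this point is fixed.

The derivative there is block triangular, as in Sect. 3. Its diagonal blocks are $1/2$ for $\tau$, zero on $W$ (because $\eta=0$), zero on $V^\perp$ and the $\kappa$-space, and $1/2$ for $r$. The fixed point therefore attracts a neighborhood. Trajectories in this neighborhood with $r\ne0$ have the asserted properties.

Now iterate (12) with $r=0$. By (P1), the first step leads to $Z\in V$ and $\kappa^+=0$, and the later steps are model steps. The map taking $(X,\lambda^0)$ to $\tau^+$ and the $V_+$-component of $Z$ is rational, and it restricts to $\mathcal N$. Its derivative is thus surjective almost everywhere, so preimages of null sets are null.

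By Lemma 3, for almost every $(X,\lambda^0)$ all the systems (12) are nonsingular and $\liminf\varrho_k=0$. When $\varrho_k$ is small and $k\ge2$, $\tau_k$ is close to some $\mu_j$ and the primal direction is close to the $j$th axis. The orbit with $r=0$ therefore enters one of the attracting neighborhoods after finitely many steps. By continuity, so does the orbit for every sufficiently small $r>0$. □

One might hope that almost every trajectory of the model problem is attracted by some root, real or not. This is false for indefinite $B$.

*Example 2* Let $\rho_\pm=(\sqrt{72}\pm1)^{1/2}$, and

$$f(x)=\tfrac12\rho_+(x_2^2-x_1^2)+\rho_-x_3x_4,\qquad g(x)=\tfrac12(x_1^2+x_2^2+x_3^2-x_4^2).$$

The roots $\mu_j$ are $\pm\rho_+$ and $\pm i\rho_-$, and they satisfy $(1-\mu_j^2)^2=72$. In coordinates $\zeta_j$ along the normalized null vectors, (4) reads

$$\zeta_j^+=-\frac{\eta\zeta_j}{\tau-\mu_j},\qquad 2\tau^+=\tau+\sum_jq_j\mu_j,$$

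where the $q_j$ are proportional to $\zeta_j^2/(\tau-\mu_j)$ and sum to $1$. For $s$ near $2/31$, determine them by

$$\sum q_j=1,\qquad\sum q_j\mu_j=3,\qquad\sum\frac{q_j}{1-\mu_j^2}=s,\qquad\sum\frac{q_j\mu_j}{1-\mu_j^2}=-3s.$$

The solution is positive at $\rho_+$, negative at $-\rho_+$, and nonzero and conjugate at $\pm i\rho_-$. It therefore comes from a real $x$ with $\tau=-1$. The next two dual iterates are $1$ and $-1$, and these two steps multiply every $\zeta_j^2$ by $2/9$. In the variables $\tau$ and $(\zeta_1^2:\dots:\zeta_4^2)$, we obtain a curve of fixed points of the double step.

Consider variations of the form $d\tau=\delta$, $d\log\zeta_j^2=2\beta_1/(1+\mu_j)-2\beta_2/(1-\mu_j)$. They form an invariant three-dimensional subspace, and the derivative acts as the identity on the quotient. With $s'=1/(72s)$, it acts on this subspace by

$$\begin{aligned}
\delta_1&=(1-8s)\delta+(1-16s)\beta_1+(1-4s)\beta_2,&\beta_1'&=\beta_1+\delta,\\
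\delta'&=(1-8s')\delta_1+(1-16s')\beta_2+(1-4s')\beta_1',&\beta_2'&=\beta_2+\delta_1.
\end{aligned}$$

The characteristic polynomial is $z^3-mz^2+\frac{22}9z-\frac89$, where $m=\frac{53}9-12(s+s')\in(2.53,2.54)$. It changes sign on $(8/9,1)$. Its other two roots have product in $(8/9,1)$ and sum in $(1.5,1.7)$, so they are conjugate and of modulus less than $1$.

The curve is thus normally attracting. From an open set of starting points, the dual sequence approaches the cycle $-1,1$ of noncritical multipliers, and $\|x^k\|^{1/k}\to(2/9)^{1/4}$.

## 5 Concluding remarks

At corank one, the roots of the reduced Hessian determinant account for both scenarios of [7]. A simple real root can be the limit of the dual sequence, while a separated nonreal root determines its limit distribution. In both cases the primal root rate is $1/2$. In particular, the absence of critical multipliers does not protect the method from slow convergence.

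Example 2 shows that these two behaviors are not exhaustive at saddles. We do not know whether Theorem 2 remains true for minimizers with indefinite $B$. Higher corank, linesearch, and equality in (3) are also not covered by our results.
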